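# How Much Memory Does an Asynchronous GNN Need? A Tight Tradeoff Between States and Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

In the asynchronous GNN framework GwAC of Faber and Wattenhofer, nodes react to single messages taken from one first-in-first-out queue. This paper asks how small the nodes of such a network can be. Nodes are deterministic and anonymous, they can only broadcast, and they do not know the size of the graph. We show that with $\sigma$ possible messages, for any $\sigma$ above a constant,

$$\Theta\Big(\log\Delta+\frac{\log^2\Delta}{\sigma\log\log\Delta}\Big)$$

node states are necessary and sufficient to realize all computable classifiers on connected graphs of maximum degree $\Delta$. With unrestricted messages, this is $\log\log\Delta\pm O(1)$ bits per node, regardless of the number of nodes. The construction has polynomial overhead and works for every order of the adjacency lists. The lower bound already holds for detecting an induced 8-cycle, with unlimited running time.

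## 1 Introduction

Graph Neural Networks (GNNs) usually become universal by giving every node a name, either an identifier [16] or a random feature [1, 18]. Distinct names take $\log n$ bits in a graph with $n$ nodes. The universal constructions use much more, because they collect a description of the graph in a node embedding.

GwAC [12] has a resource that synchronous GNNs lack: its list of unreceived messages. In its basic version, which handles messages chronologically, this list is a queue. The queue can hold data, and it orders events at different nodes. Consider a center $c$ with three legs $c-u_i-w_i$. Let $u_1,u_2,u_3$ broadcast in this order, and let every receiver answer. Then $u_1$ hears $w_1$ before the second answer of $c$, and $u_3$ hears $w_3$ after it. Two symmetric nodes have become different, and neither counted beyond two.

How much of a computation can the queue take over, and how much memory must stay in the nodes? We answer this up to a constant factor in the number of states. Section 3 gives the definitions. Logarithms are binary, and $\Delta\ge16$ is an upper bound on the degrees.

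**Theorem 1 (Memory Tradeoff)**

*(a) For every computable classifier $f$ there is a constant $\sigma_0$ with the following property. For every $\sigma$ with $\sigma_0\le\sigma\le\infty$, one deterministic GwAC model with at most $\sigma$ messages computes $f$ on all connected graphs. For every $\Delta$, it uses*
$$O\Big(\log\Delta+\frac{\log^2\Delta}{\sigma\log\log\Delta}\Big)$$
*states on the graphs of maximum degree at most $\Delta$, where the constant depends only on $f$. If $f$ takes time $T(n)$, the model processes $(n+T(n))^{O(1)}$ queue entries.*

*(b) Every deterministic GwAC model with at most $\sigma$ messages that detects induced 8-cycles in the connected graphs of maximum degree at most $\Delta$ uses $\Omega\big(\log\Delta+\log^2\Delta/(\sigma\log\log\Delta)\big)$ states on these graphs.*

Our contributions are as follows:

- We prove the lower bound by building graphs in which large classes of nodes move in lockstep. In particular, no finite-state model is universal, although the queue can simulate a Turing machine.
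- We show that the queue can store the neighborhoods of arbitrarily many node sets, with constantly many bits per node. This replaces node names.
- We show that the order of the queue can split nodes with a common neighbor until one of three simple structures remains. One counter modulo a small prime suffices for this.
- We combine these tools to reconstruct the graph inside the queue, with nodes that are too small to store their own degree.

## 2 Related Work

**Asynchronous GNNs.** Faber and Wattenhofer [12] solve graph isomorphism in GwAC using random message delays and width $O(\frac n2!\,n^2)$. For chronological processing, they give protocols for cycles and cliques. Their earlier version [11] argues that constant delays cannot distinguish arbitrary graphs. Theorem 1 shows that this limit disappears when constant delays are implemented by one queue, as in Algorithm 2 of [12].

**Universal GNNs.** Synchronous GNNs are bounded by the 1-Weisfeiler-Lehman test [17, 19]. Identifiers [16] and random features [1] remove this bound. The closest result to ours is by Rosenbluth and Grohe [18]. Their recurrent GNNs run every graph algorithm on connected graphs with polynomial overhead. They use the graph size, $O(n\log n)$ random bits, and embeddings with polynomially many bits plus the workspace of the algorithm. We obtain the same computational power for classifiers without the size or the randomness, and we determine the least possible node memory. Our total memory is not smaller, since the workspace moves into the queue.

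**Small Anonymous Nodes.** The classical limits of anonymous networks come from executions that preserve symmetry [2, 5]. A global queue rules out most such executions. Networks of finite automata without unbounded channels [9, 10] have only $O(n)$ bits in total. Doubly logarithmic thresholds are known for other problems, including self-stabilizing leader election [4] and exploration with pebbles [8].

**Borrowed Techniques.** Finite automata with FIFO channels simulate Turing machines [6]. We remove duplicates with alternating bits [3] and compare numbers modulo small primes [13]. Landau's function [15] is the standard way to bound the periods of automata on unary input [7]. Our store rests on the identity $h^3=h$ for a symmetric Galois connection.

## 3 GwAC with Bounded Memory

Graphs are simple, connected, and have $n\ge3$ nodes with labels from a fixed finite set. We write $N(v)$ for the neighbors of $v$ and $N(X)=\bigcup_{v\in X}N(v)$. Every node has an adjacency list `NB(v)`, whose order is arbitrary but fixed during a run. Nodes cannot inspect these lists.

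A *model* consists of an initial state for each label and a transition function $\delta$. This function combines `GATE`, `UPDATE`, and `MESSAGE` of [12]. Algorithm 1 shows a run from a start node $o$. The output $\bot$ means silence. As in [12], one can instead send a `noop` message that every receiver discards.

Algorithm 1: GwAC with chronological processing.

```
1 queue = [(o, origin)]
2 while queue is not empty do
3     (v, m) = queue.popFront()
4     (state[v], m') = δ(state[v], m)
5     if m' ≠ ⊥ then
6         foreach w in NB(v) do queue.pushBack((w, m'))
```

**Definition 1 (Computation)** *A classifier is an isomorphism-invariant map $f$ from pairs $(G,o)$ to a finite set. A model computes $f$ if, for every $(G,o)$ and all adjacency lists, the queue becomes empty and a fixed readout of each final state gives $f(G,o)$. The model uses $s$ states on a class of graphs if at most $s$ distinct states occur over all nodes and all runs on that class.*

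This covers graph classification and classification of the start node. A model with $s$ states and $\sigma$ messages is a table with $s\sigma$ rows, which a ReLU network can represent exactly.

We call the elements of the queue *entries*. The first entry has *level* 0. The entries appended while processing an entry of level $t$ are its children and have level $t+1$. We use three immediate facts. Entries are processed by increasing level. Broadcasts are delivered in the order in which they are sent, and each is delivered completely before the next. Finally, the descendants of one entry are consecutive within each later level.

## 4 Small Nodes Fail

For a message $m$, let $\delta_m$ be the map on states that receiving $m$ induces.

**Lemma 1 (Lockstep)** *For every $L\ge1$ there are two unlabeled graphs with $10L+1$ nodes and maximum degree $5L+1$, with start nodes and adjacency lists, such that only one contains an induced 8-cycle and the following holds. If a model satisfies $\delta_m^{2L}=\delta_m^L$ for all $m$, then its start node passes through the same states in both graphs.*

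Appendix A contains the proof. Nodes come in classes of $L$ twins, and one class on each side of a bipartite graph is adjacent to the entire other side. This class always speaks first. After hearing it, a node cannot notice which other classes repeat the message.

**Proof of Theorem 1(b).** Let $Q$ be the set of $s$ states that occur on graphs of maximum degree at most $\Delta$. Transitions that leave $Q$ are never taken on these graphs, so we may redefine them to stay in $Q$. Let $\ell$ be the least common multiple of all cycle lengths of all maps $\delta_m:Q\to Q$. Then $L=s\ell$ satisfies the condition of Lemma 1, so $5s\ell+1>\Delta$.

Every cycle has length at most $s$. Chebyshev's estimate [14] gives $\ell\le\operatorname{lcm}(1,\dots,s)=e^{O(s)}$, and hence $s=\Omega(\log\Delta)$.

For finite $\sigma$, the cycle lengths sum to at most $\sigma s$. By Landau's theorem [15], positive integers with sum at most $N$ have least common multiple at most $\exp((1+o(1))\sqrt{N\ln N})$. Therefore $\sigma s\log(\sigma s)=\Omega(\log^2\Delta)$, which gives $\sigma s=\Omega(\log^2\Delta/\log\log\Delta)$. ∎

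## 5 Slightly Larger Nodes Are Universal

Let $p_0<p_1<\dots$ be the primes and let $g=\lfloor\sigma/\sigma_0\rfloor$. We write the index of a prime as $j=a+gb$ with $0\le a<g$. For $\sigma=\infty$ we take $a=j$ and $b=0$.

A message consists of the number $a$ and constantly many bits, and $\sigma_0$ is the number of values of these bits. A state consists of the number $b$, one counter $x$, and constantly many bits. A node can thus count modulo $p_j$ while storing only part of $j$. Every broadcast copies $a$ from the message that triggered it, unless we say otherwise.

The *primes for $B$* are the shortest initial segment of primes whose product exceeds $B$. For every nonzero integer of absolute value at most $B$, one of them does not divide it. We only use $B\le\Delta^{O(1)}$.

Some state bits serve as *registers*, each of which holds a set of nodes. Constantly many protocols run in separate fields of the messages. If one entry triggers several protocols, the node merges their outputs into one broadcast. This does not change the order of events within any protocol.

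### 5.1 A Controller in the Queue

**Lemma 2 (Controller)** *The model can appoint a root $r$ that simulates a fixed Turing machine, the controller, in $O(1)$ levels per step. Every node learns its depth (its distance from $r$) modulo 6, and the controller learns the largest depth. The controller can perform each of these operations in polynomially many levels:*

1. *Apply Boolean operations to registers, compute $N(X)$, or test whether $X$ is empty.*
2. *At all nodes, reset or increment $b$ or $x$, decrement $x$ if it is positive, or record in a register whether $x=0$.*
3. *For $|X|\le\Delta^2$, find a number $U\le\Delta^3$ that bounds $|N(v)\cap X|$ for all $v$, and compute $\{v:|N(v)\cap X|=k\}$ for any $k\le U$. This uses only the primes for $U$.*

We prove this in Appendix B.1. The tape circulates between the root and its neighbors, and instructions travel as waves. The number $U$ tells the controller when it has tried enough primes.

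### 5.2 Storing Neighborhoods

The tape cannot refer to particular nodes, since nodes have no names and there are only constantly many registers. We need a second kind of memory.

**Lemma 3 (Store)** *For every even $K\ge2$, the controller can create, and later discard, a store with at least $K$ cells. It can write into any cell a set $X$ of nodes with equal depth parity. Reading the cell puts $N(X)$ into a register and preserves the cell. The store uses $O(1)$ bits per node and per message, and each operation takes $(n+K)^{O(1)}$ levels.*

Appendix B.2 has the proof. Each cell is a stretch of the queue in which every node sends the NOR of the bits it last received in that cell. This applies the map $h(X)=V\setminus N(X)$ over and over. Since $h^3=h$, the set $N(X)$ is never lost.

### 5.3 Races

Let $S$ be a set of $k\ge2$ nodes with a common neighbor and $r\notin S$. To *split* $S$ is to compute a nonempty proper subset of it. We call the common neighbors of $S$ *referees*.

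Let $W$ be a nonempty set such that every node of $S$ has $d$ neighbors in $W$ and every node of $W$ has $e$ neighbors in $S$, where $0<e<k$. The sets $S$ and $W$ may overlap. We have
$$kd=e|W|,\qquad 0<d<|W|. \tag{1}$$

A *route* is a tuple $(X_1,\dots,X_\ell)$ of at most four sets of size at most $\Delta^2$, with $X_1\in\{S,W\}$ and $X_\ell=S$. Its *race* starts with a wave from the root and follows Table 1. We call the messages of stage $\ell$ *probes*.

Table 1: The rules of a race.

| Node | Receives | Broadcasts |
|---|---|---|
| in $X_1$ | its first copy of the wave | a message of stage 1 |
| in $X_{i+1}$ | a message of stage $i$ | a message of stage $i+1$ |
| in $W$ | a probe | a reply |
| referee | a probe | a mark |

The sequence of senders in stage $i+1$ arises from that of stage $i$ by replacing every node with its list of neighbors in $X_{i+1}$.

A probe carries a *tag*, the parity of the number of probes its sender has sent. A mark carries the parity of the number of probes the referee has heard. Nodes in $S$ use this parity to ignore all but the first mark for each probe. They all keep the same broadcast, which we call the mark of that probe. A mark is *flagged* if its probe is the first one or has a different tag than the previous probe.

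The *segment* of a mark consists of the replies sent between the previous mark (or the start) and this mark. A segment is *ideal* if its mark is flagged and it is empty, or if its mark is unflagged and it contains exactly one reply from each node of $W$.

**Definition 2 (Revealing Race)** *A race is revealing if, in some segment that is preceded only by ideal segments, two nodes of $S$ hear different numbers of replies.*

**Lemma 4** *The controller has a procedure that takes a route and either splits $S$ or reports failure. It never fails if the race is revealing. It takes polynomially many levels and uses only the primes for some $B\le\Delta^{O(1)}$.*

The relevant segment may come so late that no node can count up to its position. Appendix C.1 shows how a node recognizes it anyway.

**Lemma 5** *A race is revealing in each of the following cases.*

*(a) We have $e\le k-2$ and the route is $(W,S)$.*

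*(b) We have $e=k-1$, and at some time one node of $S$ has sent at least two more probes than another.*

We prove this in Appendix C.2. An averaging argument shows that a race can stay unrevealing only if the nodes of $W$ advance at exactly the same pace. In both cases, they cannot keep this up.

### 5.4 Reconstructing the Graph

A node is *partial* to a set if it is adjacent to some but not all of its members. The *color* of a node consists of its label, its depth parity, and whether it is the start node.

**Lemma 6 (Parts)** *Given a nonempty set that has a common neighbor and does not contain $r$, the controller can find a nonempty monochromatic subset $S$ for which one of the following holds:*

1. *$S$ is an independent set or a clique, and no node outside $S$ is partial to $S$.*
2. *$S$ has a monochromatic partner $W$. The two sets are disjoint and independent, and they are joined by a complete bipartite graph minus a perfect matching. The nodes partial to $S$ are exactly $W$, and the nodes partial to $W$ are exactly $S$.*

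*The controller learns the structure, sizes, and colors, and holds the sets in registers.*

**Lemma 7 (Reconstruction)** *In polynomially many levels, the controller can write an isomorphic copy of $(G,o)$ on its tape.*

Appendix D contains both proofs. We run races until a set has one of the forms in Lemma 6. Its members are then interchangeable, so it suffices to know how many there are. We store its neighborhood and continue with the remaining nodes.

## 6 Complexity

**Proof of Theorem 1(a).** The controller applies Lemma 7, evaluates $f$, and sends the result to all nodes. It then discards the store and erases its tape, so the queue becomes empty.

The run has $(n+T(n))^{O(1)}$ levels, and the same bound holds for the tape length. Each tape symbol causes $O(n^2)$ entries per level. The store has $O(n)$ cells and causes $O(n^3)$ entries per level. Every wave, count, and race causes polynomially many entries. This proves the bound on the number of entries.

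All primes in use are among the primes for $\Delta^c$, for an absolute constant $c$. By Chebyshev's estimates [14], there are $J=O(\log\Delta/\log\log\Delta)$ of them, and each is $O(\log\Delta)$. The counter $x$ therefore takes $O(\log\Delta)$ values, and $b$ takes at most $1+J/g$ values. Since $g\ge\sigma/(2\sigma_0)$, the number of states is as claimed. ∎

**Corollary 1** *Realizing every computable classifier takes $\log\log\Delta\pm O(1)$ bits per node if messages are unrestricted. With a sufficiently large constant message alphabet, it takes $2\log\log\Delta-\log\log\log\Delta\pm O(1)$ bits. On graphs of bounded degree, finite automata suffice.*

The graphs in Lemma 1 have degree about $n/2$. The same tight bounds therefore hold for graphs with at most $n$ nodes, with $n$ in place of $\Delta$.

## 7 Conclusion, Limitations, and Future Work

The queue of GwAC can take over the workspace, the node names, and the symmetry breaking of a universal computation. The nodes must still be able to notice how often a message is repeated. The cost of this one task determines their memory.

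Our results concern expressiveness, and we make no claim that training finds these models. The message budget is a large polynomial. The upper bound repeats races, so it needs adjacency lists that stay fixed during a run. We do not know the tight memory bound if an adversary may reorder every broadcast. We also leave open the variants that start all nodes at once or pool separate runs from all start nodes.

## A Lower Bound Proof

### A.1 Proof for Lemma 1

Take ten independent sets $A_0,\dots,A_4,B_0,\dots,B_4$ of $L$ nodes each, which we call classes. They form two sides $A$ and $B$. Join $A_0$ completely to $B$, and $B_0$ completely to $A$. Let $H$ be a 2-regular bipartite graph between the other four classes of each side, and join two classes completely if they are adjacent in $H$. Add a start node $o$ adjacent to all of $A$. Every adjacency list begins with $o$, if it is present, and continues class by class in order of the index.

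In the first graph, $H$ is an 8-cycle, which gives an induced 8-cycle. In the second graph, $H$ consists of two 4-cycles. This graph has only six distinct neighborhoods. The nodes of an induced 8-cycle would have eight.

A *burst* is a sequence of broadcasts of one message, sent once by every node of three or five classes of one side, class by class, beginning with class 0. A *unit* is a burst or a single broadcast of $o$. We show the following by induction on the number of delivered units:

- The pending broadcasts form a sequence of units.
- All nodes of $A$ share one state, and so do all nodes of $B$.
- These two states, the state of $o$, and the side, length, and message of each pending unit do not depend on $H$.

This holds after $o$ has processed the first entry. A broadcast of $o$ causes the same transition at all nodes of $A$. They stay silent or answer with a burst of five classes.

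Now consider a burst of message $m$ from side $A$, and let $q$ be the state of $B$. The $t$-th broadcast of $A_0$ finds all of $B$ in state $\delta_m^{t-1}(q)$. After this class, all of $B$ is in state $\delta_m^L(q)$. The $t$-th broadcast of the next class finds its receivers in $B$ in state $\delta_m^{L+t-1}(q)$. At the end of that class they are in state $\delta_m^{2L}(q)=\delta_m^L(q)$, like the nodes that did not hear it. The same holds for every later class.

Each broadcast in the burst therefore causes at most one broadcast of $o$, followed by silence or a burst from $B$. The new burst has five classes if the sender is in $A_0$, and three otherwise. The node $o$ hears every broadcast from $A$. None of these states, messages, or lengths depends on $H$. A burst from $B$ behaves in the same way, except that $o$ does not hear it. This completes the induction, and $o$ receives the same sequence of messages in both graphs. ∎

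## B Memory Proofs

### B.1 Proof for Lemma 2

**Root.** The start node broadcasts a request that every neighbor answers. On the first answer, it broadcasts a second request of a different type. All answers to the first request arrive before any answer to the second, so the start node learns whether it has at least two neighbors. If so, it becomes the root. Otherwise it appoints its only neighbor, which has degree at least two because $n\ge3$.

**Tape.** The root writes a symbol by broadcasting it with a bit that alternates between writes. Every neighbor echoes it. Two levels later, the root receives at least two echoes, with no echo of another symbol in between. It recognizes the first echo by the changed bit, and it may write a symbol on each of the first two echoes.

Every two levels, the root thus makes one *pass*: it applies a finite transducer to the circulating word, producing up to two symbols for each symbol read. Starting from a single symbol, all symbols of a pass are read in the same level. The word holds the tape, its ends, and the head position. Constantly many passes simulate one Turing machine step and extend the tape if needed. By counting passes, the controller can also wait for any number of levels it has computed.

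**Waves.** The root broadcasts an instruction with a bit that alternates between waves. A node that sees a changed bit forwards the instruction once. If the root launches a wave in level $t$, a node of depth $j\ge1$ first receives it in level $t+j$. Every node of depth $j$ has one copy from each neighbor by level $t+j+2$. We launch waves at least four levels apart, so every node finishes one wave before the next arrives. In the first wave, nodes attach their depth modulo 6, and each node infers its own depth from its first copy.

Waves implement all local operations, including item 2. To compute $N(X)$, nodes attach their membership in $X$ when they forward the wave. We call a copy sent by a member of $X$ an *$X$-entry*. A node is in $N(X)$ if and only if it receives an $X$-entry.

**The bound $U$.** First let all nodes of $X$ have the same depth $j$, known to the controller. One wave sets a bit `last` to 0 at every node. A second wave produces the $X$-entries, which all lie in one level.

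To *report*, a node flips `last` and broadcasts the new value together with its depth modulo 6. A node reports on every $X$-entry. It also reports when it hears a report from the next greater depth whose value differs from `last`. Reports arrive in later levels than $X$-entries, so the two rules never conflict. All reports end within $O(j+1)$ levels. Let $U$ be the number of reports of the root. We claim that
$$\max_v|N(v)\cap X|\le U\le\Delta|X|. \tag{2}$$

A node $v$ reports at least $|N(v)\cap X|$ times, with values $1,0,1,\dots$. After each of these reports, every neighbor of smaller depth has the reported value in `last`. Such a neighbor therefore reports at least as often as $v$. Following a shortest path to the root gives the first inequality.

Every report is triggered by exactly one of the at most $\Delta|X|$ many $X$-entries, through a chain of reports of decreasing depth. The reports caused by one $X$-entry have the same value. Those that reach the root do so in one level, with no other report in between. They make the root report at most once, which gives the second inequality.

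The root records each of its reports as a token in a second loop that works like the tape. It rewrites returning tokens until all reports have ended. Then it drops them one at a time while the controller counts. No entry asks for both a new and a rewritten token. Indeed, the echo of a token reacts to a broadcast of the root made after the launch of the second wave, and such a broadcast triggers no $X$-entry and no report.

By (2), $U=0$ if and only if $X$ is empty. The controller can now enumerate the layers $D_0=\{r\}$ and $D_{j+1}=N(D_j)\setminus(D_j\cup D_{j-1})$, where $D_{-1}=\emptyset$, until one is empty. This gives the largest depth. From then on it waits for each wave to finish. For arbitrary $X$, it adds up the bounds for the sets $X\cap D_j$. The sum satisfies (2), which gives the emptiness test and the number $U$ in item 3.

**Counting.** For each prime $p_{a+gb}$ for $U$, the controller sets $b$ at all nodes and loads $a$ into the counter of the root by increments. The root attaches $a$ to a wave in which every node, including the root, resets its counter and then counts $X$-entries modulo this prime. By decrementing and testing for zero, the controller selects the nodes whose counter equals the residue of $k$. The intersection over all primes for $U$ is $\{v:|N(v)\cap X|=k\}$. ∎

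### B.2 Proof for Lemma 3

Every node $v$ simulates two *agents* $(v,0)$ and $(v,1)$. A broadcast of $(v,\varepsilon)$ is handled by the agents $(w,1-\varepsilon)$ with $w\in N(v)$. We use the component of $(r,0)$ in this bipartite graph, and call its agents $(v,\varepsilon)$ *side $\varepsilon$*. It contains $(v,\varepsilon)$ whenever $v$ has depth parity $\varepsilon$.

Let $\rho$ be the largest depth. Every agent of the component is within distance $3\rho+1$ of $(r,0)$. This is clear for bipartite $G$. Otherwise some edge joins two nodes of equal depth, so $(r,1)$ is within distance $2\rho+1$. Hence walks from $(r,0)$ of any fixed length at least $3\rho+1$ reach an entire side.

**Creating the store.** During one pass over $K$ designated tape cells, agent $(r,0)$ sends $K$ messages with bits $1,0,\dots,1,0$. Each agent keeps a bit, initially 0. When it receives a message with the other bit, it adopts this bit and broadcasts it.

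By induction, the store entries in the $t$-th level after the launch form $K$ consecutive *groups* with bits $1,0,\dots,1,0$. Each group consists of one broadcast by every agent at the end of a walk of length $t-1$ from $(r,0)$. Indeed, each neighbor of these agents starts the level with bit 0, hears every group, and answers exactly once per group. After $O(\rho)$ levels, every group consists of one broadcast by every agent of a side. The controller waits until then.

**Cells.** Let $E_1,E_2,\dots$ be the groups sent by side 0 and $F_1,F_2,\dots$ those sent by side 1. The group $E_j$ triggers $F_j$, and $F_j$ triggers $E_{j+K}$.

Messages also carry a data bit and two cursor bits. An agent accumulates the OR of each of these bits over the group it is hearing. When the next group triggers its broadcast, it sends the negated OR of the data bits and the OR of each cursor bit, and starts accumulating anew. This payload flows along
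$$E_j\to F_{j+1}\to E_{j+K+2}.$$
The groups thus form $K+2$ independent chains, indexed by $j$ modulo $K+2$. These are the cells. Each cell is a synchronous computation that alternates between the two sides, and each step takes at most three levels.

**Addressing.** All cursor bits are initially 0. Agent $(r,0)$ sets the first cursor bit in one message. Within $O(\rho)$ levels, this bit spreads to all messages of that cell, and to no other cell. Every agent now recognizes the *current* cell.

To advance, $(r,0)$ sets the second cursor bit once, in the message that follows one of its messages in the current cell. This bit spreads through the next cell. The controller then tells all agents to send 0 as the first cursor bit for $O(\rho)$ levels, which erases it, and swaps the roles of the two bits. It tracks the current cell on its tape.

**Writing and reading.** Let $X$ have depth parity $\varepsilon$, which the controller records. For $O(\rho)$ levels, every agent $(v,\varepsilon)$ sends data bit 1 in the current cell if $v\in X$, and 0 otherwise. The agents of the other side that hear a 1 are then exactly $P=N(X)\times\{1-\varepsilon\}$.

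This property persists. The agents in $P$ send 0 and the other agents of their side send 1. By the normal rule, an agent of side $\varepsilon$ next sends 1 if and only if all its neighbors lie in $P$. These agents include $X\times\{\varepsilon\}$, so their neighborhood is again exactly $P$. The same holds while only some agents have returned to the normal rule.

To read, every node clears a register and sets it if its agent on side $1-\varepsilon$ hears data bit 1 in the current cell. To discard the store, nodes ignore its messages until they have vanished, and then reset their agents. ∎

## C Race Proofs

### C.1 Proof for Lemma 4

By Lemma 2, the controller can compute the referees and the numbers $k$, $d$, $e$, and $|W|=kd/e$. Here $k$ is the largest number of neighbors that any node has in $S$. Multiplying $|X_1|$ by the bounds $U$ for $X_2,\dots,X_\ell$ gives a bound $\Lambda\le\Delta^{O(1)}$ on the number of probes. The adjacency lists are fixed, so every repetition of the race has the same order of events.

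Give a reply the sign $(-1)^c$, where $c$ is the number of unflagged marks before it. Let $z_i(u)$ be the sum of the signs that $u\in S$ hears before mark $i$. Let $\theta_i\in\{0,1\}$ be the parity of the number of unflagged marks among the first $i$ marks. We call
$$\eta_i(u)=z_i(u)-\theta_i d$$
the *deviation* of $u$ at mark $i$. It is 0 if the first $i$ segments are ideal.

For a prime $p$ and a bit $\theta$, each node of $S$ starts with $x\equiv-\theta d\pmod p$ and adds the sign of each reply modulo $p$. At every mark $i$ with $\theta_i=\theta$, its counter equals $\eta_i(u)$ modulo $p$. The node *stops* at the first such mark with $x\ne0$. We use two variants. In the first, a stopped node keeps $x$. In the second, it resets $x$ and counts the remaining marks modulo $p$. Besides $b$ and $x$, this takes constantly many bits.

The controller runs both variants for both values of $\theta$ and all primes for $B=(2d(\Lambda+1))^3$. After each run, it checks whether the nodes of $S$ differ in having stopped or in their counters. If so, it splits $S$.

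Suppose the race is revealing in segment $i$, and take $\theta=\theta_i$. All earlier deviations are 0, and $\eta_i$ is not constant on $S$. Choose $u,u'$ with $\eta_i(u)\ne0$ and $\eta_i(u')\ne\eta_i(u)$. There are three cases.

- If $\eta_i(u')\ne0$, take $p\nmid\eta_i(u)\,\eta_i(u')\,(\eta_i(u)-\eta_i(u'))$. Both nodes stop at mark $i$, and the first variant gives different counters.
- If $\eta_j(u')=0$ for all $j$ with $\theta_j=\theta$, take $p\nmid\eta_i(u)$. Then $u$ stops and $u'$ does not.
- Otherwise, let $j>i$ be the first mark with $\theta_j=\theta$ and $\eta_j(u')\ne0$. Take $p\nmid\eta_i(u)\,\eta_j(u')\,(j-i)$. The nodes stop at marks $i$ and $j$, and the second variant gives different counters.

Each product is nonzero and at most $B$ in absolute value, so the controller tries a suitable prime. ∎

### C.2 Proof for Lemma 5

We work with vectors indexed by $W$. Let $\mathbf 1$ be the all-ones vector and $\mathbf n_u$ the indicator of $N(u)\cap W$. Call a probe *fresh* if its mark is flagged, the segments of all earlier marks are ideal, and all replies to earlier probes lie in those segments. The first probe is fresh.

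**Lemma 8** *Consider a race that is not revealing. Let $v_1,\dots,v_{i+1}$, with $i\ge1$, send consecutive probes, the first of which is fresh. Suppose that the first $i$ probes have equal tags and that $v_1,\dots,v_i$ have a common neighbor in $W$. Let $Y_j(w)$ count the replies of $w$ in the segment of the $j$-th of these probes. Let $R_j$ indicate the nodes that reply to this probe after its mark. Then $Y_1=0$, $Y_2=\dots=Y_{i+1}=\mathbf 1$, and*
$$R_j=\mathbf n_{v_1}+\dots+\mathbf n_{v_j}-(j-1)\mathbf 1\qquad(1\le j\le i+1). \tag{3}$$

**Proof.** The replies to a probe and its mark are all sent while that probe is being delivered. Since the first probe is fresh,
$$\mathbf n_{v_1}+\dots+\mathbf n_{v_j}=Y_1+\dots+Y_j+R_j.$$
So (3) for $j$ follows from the claimed values of $Y_1,\dots,Y_j$.

The first segment contains only replies to $v_1$, and $v_1$ hears all of them. If there is such a reply, some node of $S$ misses it because $e<k$, and the race is revealing. Hence $Y_1=0$.

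Suppose the claim holds up to $j\le i$. The marks $2,\dots,j$ are unflagged, so all segments before that of $Y=Y_{j+1}$ are ideal. Therefore $\langle Y,\mathbf n_u\rangle$ is the same for all $u\in S$. Let $\alpha$ be the average of $Y$ over $W$. Summing over $u$ and using (1), this common value is $e\alpha|W|/k=\alpha d$. Thus $Y-\alpha\mathbf 1$ is orthogonal to $\mathbf 1$ and to every $\mathbf n_u$. By (3), it is orthogonal to $R_j$ and to $\mathbf 1-R_j$.

Let $Z$ be the support of $R_j$. By (3), it contains the common neighbor of $v_1,\dots,v_j$. It is not all of $W$, because $|Z|\le d$. The orthogonality says that $Y$ has average $\alpha$ both on $Z$ and on $W\setminus Z$. On $Z$ we have $Y\ge1$, since these nodes reply to probe $j$ in this segment. Outside $Z$ we have $Y\le1$, since only probe $j+1$ contributes. Hence $\alpha=1$ and $Y=\mathbf 1$. ∎

We now prove Lemma 5. Assume that the race is not revealing.

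**Case (a).** The first $e$ probes come from the $e$ neighbors in $S$ of the first sender of stage 1. Each is the first probe of its sender, so their tags agree. Another probe follows, because $|W|\ge2$ by (1). Apply Lemma 8 with $i=e$. Summing the entries of $R_{e+1}\ge0$ gives $(e+1)d\ge e|W|=kd$. This contradicts $e\le k-2$.

**Case (b).** Every node of $W$ misses exactly one node of $S$, and every node of $S$ is missed by $|W|-d>0$ nodes of $W$. Hence any $k-1$ nodes of $S$ have a common neighbor in $W$.

By assumption, the sequence of probe senders is not a prefix of a concatenation of permutations of $S$. It therefore begins with zero or more permutations, followed by distinct nodes $v_1,\dots,v_i$ with $1\le i\le k-1$, and then a repetition $v_{i+1}\in\{v_1,\dots,v_i\}$.

The probes within one permutation have equal tags. If its first probe is fresh, Lemma 8 with $k-1$ in place of $i$ shows that its segments are ideal and that $R_k=\sum_{u\in S}\mathbf n_u-(k-1)\mathbf 1=0$. The next probe has the other tag, so it is fresh too. By induction, the probe of $v_1$ is fresh, and Lemma 8 applies to $v_1,\dots,v_{i+1}$. A node $w\in W$ that misses $v_{i+1}$ hears only $i-1$ of these probes. Then (3) gives $R_{i+1}(w)=-1$, which is impossible. ∎

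## D Reconstruction Proofs

### D.1 Proof for Lemma 6

Let $S$ be the given set. Whenever one of the following steps splits $S$, we replace $S$ with the subset and return to step 1. This happens fewer than $n$ times, and $S$ keeps its common neighbor. All sets into which we count have size at most $\Delta^2$.

1. If $S$ is not monochromatic, split it. Compute $k=|S|$, the largest number of neighbors that any node has in $S$.

2. For $0<e<k$, let $W_e$ be the set of nodes with exactly $e$ neighbors in $S$. If all these sets are empty, no node is partial to $S$. Then $S$ is independent, since an endpoint of an edge inside $S$ would be partial. Return $S$.

3. If the nodes of $S$ differ in their number of neighbors in some $W_e$, split $S$. Otherwise, if $W_e\ne\emptyset$ for some $e\le k-2$, split $S$ by Lemmas 4 and 5(a). If neither applies, the nodes partial to $S$ are exactly $W=W_{k-1}$. The sets $W\setminus N(u)$ for $u\in S$ partition $W$ and have a common size $\mu\ge1$.

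4. If $\mu\ge2$, use the route $(S,W,S)$. Let $u$ be the first sender of stage 1. Stage 2 begins with the $d$ neighbors of $u$ in $W$. After their broadcasts are delivered, $u$ has sent $d$ probes and every other node of $S$ has sent $d-\mu$. Lemmas 4 and 5(b) split $S$. From now on $\mu=1$ and $|W|=k$.

5. If $W\cap S$ is a nonempty proper subset of $S$, split $S$. If $S\subseteq W$, then $W=S$ and $S$ is a clique. Return it. Otherwise $S$ and $W$ are disjoint, $S$ is independent, and the non-edges between the two sets form a perfect matching.

6. Let $T\supseteq S$ be the set of nodes partial to $W$. Suppose the nodes of $W$ differ in color or in their number of neighbors in $T$. Then we obtain a nonempty proper subset $W'\subset W$. Some nodes of $S$ have $|W'|$ neighbors in $W'$ and the others have $|W'|-1$, so we split $S$. From now on $W$ is monochromatic, and each of its nodes has $t$ neighbors in $T$.

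7. If $T=S$, then $W$ is independent. Return $S$ with partner $W$.

8. Otherwise, use the route $(W,T,W,S)$.

It remains to show that step 8 splits $S$. Some node of $W$ has a neighbor in $T\setminus S$, so $t>k-1$ and every node of $W$ has such a neighbor. Let $w$ be the first sender of stage 1, and let $z\in T\setminus S$ be adjacent to $w$. Choose $w'\in W$ not adjacent to $z$. Let $u$ and $u'$ be the nodes of $S$ that $w$ and $w'$ miss, respectively.

Stage 2 begins with the $t$ neighbors of $w$ in $T$. Two of them, $z$ and $u'$, are not adjacent to $w'$. Stage 3 therefore has a prefix in which $w$ sends $t$ times and $w'$ sends at most $t-2$ times. Let $\lambda$ be the length of this prefix. After its delivery, $u$ has sent $\lambda-t$ probes and $u'$ has sent at least $\lambda-t+2$. Lemmas 4 and 5(b) split $S$. ∎

### D.2 Proof for Lemma 7

The controller builds disjoint monochromatic *parts* $P_1=\{r\},P_2,\dots$ and writes $P_i$ into cell $i$ of the store. A register holds their union, the *visited* nodes. Partners are always added together. We maintain the invariant that a node outside a part is partial to it only if it belongs to the partner of that part.

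While unvisited nodes remain, connectivity gives an $i$ for which $N(P_i)$ contains some of them. The controller finds it by reading the cells. Let $S$ be the set of unvisited nodes in $N(P_i)$. By the invariant, every node of $P_i$ is a common neighbor of $S$.

For each existing part $P_j$ in turn, replace $S$ with $S\cap N(P_j)$ if this set is nonempty. Afterward, $S$ lies inside or outside each $N(P_j)$. By the invariant, no visited node is partial to $S$ or to any subset of $S$.

Now apply Lemma 6. If it returns a partner, the nodes of the partner are partial to the returned subset and hence unvisited. Add the one or two sets as new parts. This preserves the invariant.

Let $P$ be a new part and $P_j$ a part from an earlier iteration. No node of either is partial to the other, so they are joined completely or not at all. The controller decides which by testing whether $P\cap N(P_j)$ is empty. Lemma 6 supplies the sizes, the colors, and the edges inside a part and between partners, up to renaming nodes within the parts. Such a renaming affects no other adjacency. Once all nodes are visited, these data determine $(G,o)$ up to isomorphism.

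The controller starts with $K=2$. If it runs out of cells, it discards the store, doubles $K$, and starts over. There are at most $n$ parts, so $K\le2n$ throughout. In total it performs polynomially many operations of polynomially many levels each, using constantly many registers. ∎
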